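# Exact One-Sided Entropy of Neural ODE Trajectories and of Functions of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verma and Kumar analyze neural ordinary differential equations (neural ODEs) through the bounded speed and bounded variation of their trajectories. Their key estimate counts staircases lying below and above a monotone function. We ask for the best possible exponent in such a count, and determine it for one-sided approximation in $L^1$. On an interval of length $L$ and at accuracy $\tau$, monotone functions with range $V$ require $e^{LV/\tau}$ approximants. Functions of variation at most $V$ require $e^{\gamma LV/\tau}$, where $\gamma=1.27846\ldots$ solves $\gamma=1+e^{-\gamma}$. Both counts are sharp up to polynomial factors. We also find the constant under every speed limit, which gives the exact one-sided entropy of neural ODE trajectories. The same constants give the minimax regret for learning a trajectory from one-sided observations. To our knowledge, these entropies were previously known only up to constant factors.

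## 1 INTRODUCTION

A neural ODE [2] transforms its input by solving
$$\dot z(t)=f(z(t),\theta(t)),\qquad z(0)=x,\qquad 0\le t\le L,\tag{1}$$
where $f$ is a neural network. Verma and Kumar [1] study this model through its trajectories $t\mapsto z(t)$, which have bounded speed and hence bounded variation. Following [3, 4], they enclose each monotone function between two staircases on a grid and count the staircases by central binomial coefficients. Their bounds on the covering number are $2^{4LV/\tau}/18$ for monotone functions and $2^{16LV/\tau}/324$ for functions of bounded variation.

The refinement in [1] lies in the denominators, and it is natural to ask about the exponents. How many lower approximants are really needed? How much more does bounded variation cost than monotonicity, and how much does a speed limit save?

Approximation from one side is what a one-sided deviation bound requires. If $\psi\le z$ and $P(z-\psi)\le\tau$, then $Pz-P_nz\le\tau+P\psi-P_n\psi$ for every empirical measure $P_n$.

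**Contribution.** We answer all three questions, with a logarithmic remainder in the entropy. The method replaces the grid by the upper envelope of trapezoids placed at Poisson points. One identity for this envelope both constructs the cover and proves that no cover is substantially smaller. It also yields an exact learning rate under logarithmic loss.

**Organization.** Section 2 reviews earlier work and Section 3 collects definitions and tools. Section 4 describes the model and the learning problem. Section 5 states the results, Section 6 tabulates the constants, and Section 7 concludes. Proofs are in the appendix.

## 2 RELATED WORKS

**Generalization of neural ODEs.** Bounds for the map $x\mapsto z(L)$ are given by Marion [5], Hanson and Raginsky [6], and Huang, Sun and Wu [7]. Like the covering lemmas of [1], our results concern trajectories as functions of time.

**Entropy of monotone functions and functions of bounded variation.** The order $1/\tau$ goes back to Birman and Solomyak [8]. For brackets see [9, Theorem 2.7.5]. Explicit, non-matching constants appear in Bartlett, Kulkarni and Posner [10], De Lellis and Golse [3], and Dutta and Nguyen [4]. Exact leading constants are known for Lipschitz functions in the uniform norm [11] and for Hilbert ellipsoids [12].

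**One-sided approximation and Poisson envelopes.** Reiß and Schmidt-Hieber [13] use one-sided entropy to obtain rates for boundary recovery. Envelopes of Poisson points occur as maximum likelihood estimators of monotone and Hölder boundaries in Reiß and Selk [14]. Verdú [15] showed that one-sided error makes the rate-distortion problem of a Poisson source exactly solvable. Our count in the monotone case is the Poisson version of the expected number of increasing subsequences of a random permutation [16]. We also use the standard rounding of fractional covers (compare [17]) and the erosion operator of mathematical morphology.

## 3 PRELIMINARIES

Logarithms are natural. Constants $C$, and those implied by $O(\cdot)$, depend only on the parameter $\rho$ below. We write $\operatorname{Var}z$ for the pointwise total variation. It satisfies the coarea formula $\operatorname{Var}z=\int\operatorname{Var}\mathbf 1_{\{z\ge y\}}\,dy$.

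**Definition 3.1.** Let $L,V>0$ and $M\in[V/L,\infty]$, and put $\rho=V/(ML)\in[0,1]$. Define
$$\mathcal I=\{z:[0,L]\to[0,V]\mid z\text{ is nondecreasing}\},$$
$$\mathcal B_\rho=\{z:[0,L]\to[-V,V]\mid \operatorname{Var}z\le V,\ z\text{ is }M\text{-Lipschitz}\}.$$
The class $\mathcal B_0$ has no speed limit. In $\mathcal B_1$ the speed limit already implies the variation bound.

**Definition 3.2.** The *one-sided covering number* $N^-(\tau,\mathcal F)$ is the least size of a set of measurable functions that contains, for each $z\in\mathcal F$, some $\psi$ with
$$\psi\le z\text{ everywhere},\qquad \int_0^L(z-\psi)\le\tau .$$
For vector-valued functions the order is coordinatewise and the coordinate errors are added.

By reflection, covers of $\mathcal I$ or $\mathcal B_\rho$ from above have the same least size. By rescaling the two axes, this size depends only on $LV/\tau$ and $\rho$.

We list a finite planar set as $\omega=\{(t_i,y_i)\}_{i\le k}$ with $t_1<\dots<t_k$. The symbol $d\omega$ denotes Lebesgue measure in these coordinates, summed over $k$.

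**Lemma 3.3** (Mecke formula [18, Theorem 4.4]). If $\Pi$ is a Poisson process of intensity $\lambda$ on $S\subset\mathbb R^2$ and $F\ge0$ is measurable, then
$$\mathbb E\sum_{\omega\subset\Pi\text{ finite}}F(\omega,\Pi\setminus\omega)=\int_{\omega\subset S}\lambda^{|\omega|}\,\mathbb EF(\omega,\Pi)\,d\omega .$$

**Lemma 3.4** (from Stone's local limit theorem [19]). Let $S_r$ be a sum of $r$ i.i.d. vectors in $\mathbb R^k$ with finite variance, whose characteristic function has modulus less than one away from the origin. Let $Q$ be a box with nonempty interior. Then $r^{k/2}\,\mathbb P(S_r-\mathbb ES_r\in x+Q)$ tends to a positive constant, uniformly for $x$ in bounded sets.

## 4 THE LEARNING PROBLEM

We use the architecture of [1] with the tanh activation:
$$f(z,\theta)=\tanh\big(A_m\tanh(\cdots\tanh(A_1z+b_1)\cdots)+b_m\big),\qquad z\in\mathbb R^d .$$
Let $\mathcal Z$ be the set of solutions of (1) that satisfy the following assumptions.

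**Assumption 1.** The weights and biases are Lipschitz in $t$. No common bound on their sizes or Lipschitz constants is imposed.

**Assumption 2.** Each coordinate satisfies $|z_j|\le V$ and $\operatorname{Var}z_j\le V$, where $V\le L$.

To learn a scalar trajectory from one-sided observations, we use the boundary model of [13, 14]. The data form a Poisson process of intensity $n$ on $\{(t,y):0\le t\le L,\ y\le z(t)\}$. Relative to the law $P_V$ of the constant trajectory $V$, the likelihood is
$$p_z=\exp\Big(n\int_0^L(V-z)\Big)\,\mathbf 1\{\text{no point lies above }z\}.$$
A learner chooses a density $\hat p$ and suffers regret $\sup_{z\in\mathcal F}\log(p_z/\hat p)$. By Shtarkov's formula [20], the least achievable worst-case regret is
$$\operatorname{Reg}_n(\mathcal F)=\log\mathbb E_V\sup_{z\in\mathcal F}p_z .$$

## 5 MAIN RESULTS

Let $\phi(\xi)=1+e^{-\xi}-\xi$, and let $\gamma$ be its zero. For $\xi\in[0,\gamma]$ put $q=1+e^{-\xi}$ and $w=1-\xi/q$, and define
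$$\rho=\frac{qw}{\xi+2w},\qquad c(\rho)=\frac{(\xi+w)^2}{\xi+2w}.\tag{2}$$
Since $1/\rho=2/q+\xi/\phi(\xi)$ increases strictly from $1$ to $\infty$, this defines a continuous function $c$ on $[0,1]$, with
$$c(0)=\gamma,\qquad c(1)=\tfrac12 .$$

Three lemmas precede the main theorem. In them we rescale so that $L=V=T$, which makes the speed limit $1/\rho$. Fix $h\ge0$, with $h>0$ if $\rho=0$. To a point $p=(t_0,y)\in[0,T]\times\mathbb R$ attach the trapezoid
$$K_p(t)=y-\frac{(|t-t_0|-h)_+}{\rho}.$$
For $\rho=0$ we read $0/0$ as $0$, so $K_p$ equals $y$ on its flat top and $-\infty$ elsewhere.

The *envelope* of a set $\omega$ is $\psi_\omega=\sup_{p\in\omega}K_p$, restricted to $[0,T]$. A *frame* is a finite set whose envelope is finite everywhere and changes when any point is removed. We discard the null set of configurations in which two points have $y=y'$ or $|t-t'|=\rho|y-y'|$.

The *erosion* of $z$ is
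$$z^\flat(t)=\inf\{z(t'):t'\in[0,T],\ |t'-t|\le h\}.$$
If $z$ obeys the speed limit, then
$$K_{(t,y)}\le z\text{ on }[0,T]\iff y\le z^\flat(t).\tag{3}$$

**Lemma 5.1.** Erosion maps $\mathcal B_\rho$ into itself. Every $z$ of bounded variation satisfies $\int(z-z^\flat)\le h\operatorname{Var}z$, with equality if $z$ is the envelope of a frame.

**Lemma 5.2.** Let $g$ be bounded and measurable, and let $\Pi$ be a Poisson process of intensity $\lambda$ below its graph. Almost surely, exactly one frame $\omega\subset\Pi$ has $\psi_\omega=\psi_\Pi$. On the set of frames, its law is
$$\lambda^{|\omega|}\,\mathbf 1\{y_i\le g(t_i)\text{ for all }i\}\,\exp\Big(-\lambda\int(g-\psi_\omega^\flat)_+\Big)\,d\omega .\tag{4}$$

The optimal parameters will be
$$\lambda_*=c(\rho),\qquad s_*=\xi+w,\qquad h_*=\xi/s_*,\qquad \beta_*=\lambda_*h_* .$$
Substitution in (2) gives
$$\rho s_*^2=\lambda_*\phi(s_*h_*),\qquad s_*+\beta_*=2c(\rho),\qquad q\beta_*+2\rho s_*=qs_* .\tag{5}$$

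**Lemma 5.3.**

(a) For $\lambda>0$, let $s>0$ be the unique solution of $\rho s^2=\lambda\phi(sh)$. On frames with heights in $[-T^5,T^5]$, the measure
$$W_\lambda(d\omega)=\lambda^{|\omega|}e^{-\lambda h\operatorname{Var}\psi_\omega}\,d\omega$$
has total mass at most $C(1+\lambda T^6)^3e^{sT}$.

(b) Let $h=h_*$ and let $T$ be large. There is a set $\Omega$ of frames, all with envelopes in $\mathcal B_\rho$, such that
$$\int_\Omega\lambda_*^{|\omega|}\,d\omega\ge\frac{e^{2c(\rho)T}}{CT}.$$

**Theorem 5.4** (Exact one-sided entropy). For every $\rho\in[0,1]$ and $LV/\tau\ge2$,
$$\log N^-(\tau,\mathcal I)=\frac{LV}{\tau}+O\Big(\log\frac{LV}{\tau}\Big),$$
$$\log N^-(\tau,\mathcal B_\rho)=c(\rho)\,\frac{LV}{\tau}+O\Big(\log\frac{LV}{\tau}\Big).$$
In particular, the leading term is $\gamma LV/\tau$ for $\mathcal B_0$ and $ML^2/(2\tau)$ for $\mathcal B_1$.

**Outline of the proof.** We use (4) twice. With $g=z^\flat$, it produces a random approximant below $z$ whose law is dominated by a multiple of $W_\lambda$. Since $W_\lambda$ does not depend on $z$, sampling from these measures gives a cover. With $g$ a member of an arbitrary upper cover, the fact that (4) has mass one limits how many of the functions $\psi_\omega^\flat$ it can serve. The two parts of Lemma 5.3 make the resulting bounds agree.

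**Corollary 5.5** (Neural ODE trajectories). If $dLV/\tau\ge2$, then
$$\log N^-(\tau,\mathcal Z)=c(V/L)\,\frac{d^2LV}{\tau}+O\Big(d\log\frac{dLV}{\tau}\Big).$$

**Theorem 5.6** (Minimax regret). For $nLV\ge2$,
$$\operatorname{Reg}_n(\mathcal B_\rho)=2\sqrt{c(\rho)\,nLV}+O(\log(nLV)),$$
$$\operatorname{Reg}_n(\mathcal I)=\log\sum_{k\ge0}\frac{(nLV)^k}{(k!)^2}=2\sqrt{nLV}+O(\log(nLV)).$$

**Remark 5.7.** The constant $\gamma$ is unchanged if $\psi\le z$ is required only almost everywhere. For $\rho>0$ the two definitions agree: replace $\psi$ by the infimum of the functions it serves, which is the infimum of a countable uniformly dense subfamily. Now use $\mathcal B_\rho\subset\mathcal B_0$ and let $\rho\to0$.

### 5.1 Comparison with other bounds

Let $N$ denote the ordinary covering number, and $N_{[\,]}$ the least number of brackets of area at most $\tau$ that cover a class.

**Corollary 5.8.** For every probability measure $P$ on $[0,L]$ and $V/\tau\ge2$,
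$$N(\tau,\mathcal I,L_1(P))\le(V/\tau)^Ce^{V/\tau},\qquad N(\tau,\mathcal B_0,L_1(P))\le(V/\tau)^Ce^{\gamma V/\tau}.$$
For Lebesgue measure and $LV/\tau\ge2$,
$$2\,\frac{LV}\tau-O\Big(\log\frac{LV}\tau\Big)\le\log N_{[\,]}(\tau,\mathcal I)\le(4\log2)\frac{LV}{\tau}+O(1).$$

**Remark 5.9.** The bounds in [1] are written for $L_2(P_n)$, but the grid argument controls area, as in [3, 4], so we compare in $L^1$. In base two, the exponents $4$ and $16$ become $1.443$ and $1.844$, to three decimals. Splitting a function into two monotone parts multiplies the entropy bound by $4$. For one-sided covers, the true ratio is $\gamma$.

## 6 NUMERICAL ILLUSTRATIONS

The table evaluates (2). The third row is the entropy in units of $LV/\tau$, and the fourth is the entropy in units of $ML^2/\tau$.

| $\xi$ | $\gamma$ | 1 | 0.75 | 0.5 | 0.25 | 0 |
|---|---|---|---|---|---|---|
| $\rho=V/(ML)$ | 0 | 0.239 | 0.417 | 0.589 | 0.776 | 1 |
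| $c(\rho)$ | 1.278 | 1.047 | 0.889 | 0.753 | 0.625 | 0.5 |
| $\rho\,c(\rho)$ | 0 | 0.250 | 0.371 | 0.444 | 0.485 | 0.5 |

At a fixed speed limit, the variation must be cut to about a quarter of its largest possible value to halve the entropy.

## 7 CONCLUSION

We have determined the one-sided $L^1$ entropy of monotone functions, of functions of bounded variation under any speed limit, and of neural ODE trajectories. The same constants govern the minimax regret in the boundary model. For ordinary covers and two-sided brackets we obtain only the bounds of Corollary 5.8, and the exact constants there remain open.

## Appendix

**Organization of the Appendix.** Sections A.1–A.3 prove the lemmas, A.4 and A.5 prove Theorem 5.4, A.6 proves Theorem 5.6, and A.7 proves the corollaries. It suffices throughout to treat large $T$.

## A Proofs

### A.1 Proof of Lemma 5.1

The set $\{z^\flat\ge y\}$ consists of those $t$ whose window $[t-h,t+h]\cap[0,T]$ lies in $\{z\ge y\}$. For almost every $y$, the latter set is a finite union of intervals. Erosion moves inward by $h$ each end at which the indicator jumps, and deletes intervals that are too short. So the number of jumps does not increase, and the length lost is at most $h$ per jump.

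If $z=\psi_\omega$, every component contains the window of some $t_i$. None is deleted, and the loss is exactly $h$ per jump.

Integrating in $y$ gives the inequality, its equality case, and $\operatorname{Var}z^\flat\le\operatorname{Var}z$. Finally, extend $z$ by its endpoint values. Then $z^\flat$ is an infimum of translates of $z$, so it keeps the range and speed bounds. ∎

### A.2 Proof of Lemma 5.2

Almost surely, some finite subset of $\Pi$ has an envelope bounded below, and only finitely many points of $\Pi$ lie above that bound. Hence some frame $\omega\subset\Pi$ has $\psi_\omega=\psi_\Pi$.

Each trapezoid of this frame equals $\psi_\Pi$ on an interval of positive length. Two distinct trapezoids of $\Pi$ share a finite value at no more than one time. Every finite subset of $\Pi$ with envelope $\psi_\Pi$ therefore contains $\omega$, which proves uniqueness.

By (3), a frame $\omega\subset\Pi$ has envelope $\psi_\Pi$ exactly when no other point lies above $\psi_\omega^\flat$. The region that must be empty has area $\int(g-\psi^\flat_\omega)_+$. Lemma 3.3 now gives (4). ∎

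### A.3 Proof of Lemma 5.3

**The shape of a frame.** The step from $(t_i,y_i)$ to $(t_{i+1},y_{i+1})$ goes up or down. Define its size, gap and cost by
$$v_i=|y_{i+1}-y_i|,\qquad \delta_i=t_{i+1}-t_i-\rho v_i,\qquad j_i=v_i+\frac{(\delta_i-2h)_+}{\rho},$$
and put $J(\omega)=\sum_i j_i$. A *valley* is a down step followed by an up step. A sequence of steps is *admissible* if all gaps are positive, all costs are finite, and the two gaps of every valley sum to more than $2h$. We claim:

(i) A frame with $k$ points is admissible, and $\operatorname{Var}\psi_\omega\ge J(\omega)$. Equality holds if $t_1\le h$ and $t_k\ge T-h$.

(ii) An admissible set with finite envelope is a frame if its first step is down and its last step is up.

Write $K_i$ for the $i$th trapezoid. Two trapezoids cross at most once: if $i<l$ and $K_l>K_i$ at some time, then $K_l\ge K_i$ at all later times, and symmetrically. For $\rho>0$ this follows from concavity, and for $\rho=0$ it is immediate.

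For (i), each $K_i$ is the strict maximum somewhere. By the speed limit it is also the strict maximum at a time $t_i^*\in[0,T]$ on its flat top. The crossing property shows that the $t_i^*$ increase, and that $\psi_\omega=\max(K_i,K_{i+1})$ on $[t_i^*,t_{i+1}^*]$.

We have $\delta_i>0$, since otherwise one of these two trapezoids lies below the other. If $\delta_i\le2h$, their maximum is monotone on that interval. If $\delta_i>2h$, it dips by $(\delta_i-2h)/(2\rho)$ below the lower top. Its variation is $j_i$ in both cases. The envelope equals $K_1$ before $t_1^*$ and $K_k$ after $t_k^*$, which gives the statements about variation.

At a valley with bottom $i$, both neighbours are below $y_i$ at $t_i^*$. This forces
$$t_i+h-\delta_{i-1}<t_i^*<t_i-h+\delta_i,$$
so $\delta_{i-1}+\delta_i>2h$.

For (ii), fix $i$. Let $G_-$ and $G_+$ be the sums of the gaps between $i$ and the nearest higher points on its left and right, with value $\infty$ if there is no such point. Both are positive. If both are finite, there is a valley between the two higher points, so $G_-+G_+>2h$. Hence
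$$[t_i-h,t_i+h]\cap(t_i+h-G_-,\ t_i-h+G_+)$$
is nonempty, and $K_i$ is the strict maximum on it.

Since the first step is down, $G_+>2h$ for $i=1$. Thus $K_1$ is the strict maximum at $t_1$, and likewise $K_k$ at $t_k$. By the crossing property, every other trapezoid is the strict maximum somewhere in $(t_1,t_k)$. This proves (ii).

**Weights of step sequences.** Give a step the weight $\lambda e^{-s(\delta+\rho v)-\beta j}\,dv\,d\delta$, and give weight zero to steps of infinite cost. Put $\eta=\lambda/(s(\beta+\rho s))$.

Let $a$ be the total weight of steps in one given direction. Let $b$ be the total weight of valleys whose gaps sum to at most $2h$. Integration gives
$$a=\eta-\eta^2e^{-2sh}\,\frac{s\beta}{\lambda},\qquad b=\eta^2\big(1-(1+2sh)e^{-2sh}\big).$$
Therefore
$$\Delta:=\frac{1-2a+b}{\eta^2}=\Big(\frac{s\beta+\rho s^2}{\lambda}-1\Big)^2-e^{-2sh}\Big(1+2sh-\frac{2s\beta}{\lambda}\Big).\tag{6}$$
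Suppose $\beta=\lambda h$ and $\rho s^2=\lambda\phi(sh)$. Then $1/\eta=1+e^{-sh}$, so
$$\Delta=0,\qquad b<1,\qquad a=(1+b)/2<1 .\tag{7}$$

**Part (a).** Take $\beta=\lambda h$, and let $Z_k$ be the weight of admissible sequences of $k$ steps. Appending a step destroys admissibility only by completing a forbidden valley, and appending a down step never does. Hence
$$Z_k=2aZ_{k-1}-bZ_{k-2},\qquad Z_0=1,\quad Z_{-1}=0.$$
By (7), $Z_k=1+b+\dots+b^k\le k+1$.

Put $\alpha=2\lambda T^6$. The first point of a frame contributes a factor at most $\alpha$, and its steps have total horizontal length at most $T$. By (i), frames with $k$ points have $W_\lambda$-mass at most $\alpha k e^{sT}$. Their mass is also at most $\alpha^k/k!$, which is at most $2^{-k}$ for $k\ge6\alpha$. Summing over $k$ proves (a).

**Part (b).** Use $\lambda_*,s_*,h_*,\beta_*$, for which (7) holds by (5). A *block* is an admissible sequence of one or more down steps followed by one or more up steps. A concatenation of blocks is admissible and determines its blocks. The total weight of blocks is
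$$\frac{a^2-b}{(1-a)^2}=1-\frac{\eta^2\Delta}{(1-a)^2},\tag{8}$$
which equals $1$. The weights thus define a probability law on blocks.

Let $X$ and $Y$ be the horizontal length and the cost of a random block. Formula (8) remains finite when $s$ and $\beta$ vary slightly with $\lambda,h$ fixed, so $X$ and $Y$ have all moments. Differentiating (8) shows that $\mathbb EX$ and $\mathbb EY$ are the same multiple of
$$\partial_s\Delta=\frac{2e^{-\xi}}{\lambda_*}(q\beta_*+2\rho s_*)\qquad\text{and}\qquad\partial_\beta\Delta=\frac{2e^{-\xi}}{\lambda_*}\,qs_* ,$$
respectively. By (5), $\mathbb EX=\mathbb EY$.

Suppose first that $\rho<1$, so $h>0$, and put $\ell=h$. Let $\Omega$ consist of the sets that start in $[\ell/4,\ell/2]\times[0,1/4]$ and continue with $r=\lfloor T/\mathbb EX\rfloor$ blocks satisfying
$$\sum X\in[T-\ell,\,T-\ell/2],\qquad \sum Y\in[T-2,\,T-1].\tag{9}$$
These sets have finite envelopes, so they are frames by (ii). By (i), each envelope has variation at most $T-1$. It takes a value in $[0,1/4]$, so it lies in $\mathcal B_\rho$.

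Two-step blocks with both gaps below $2h$ give the law of $(X,Y)$ a nonzero absolutely continuous part. Lemma 3.4 therefore applies, and (9) has probability at least $1/(CT)$. Removing the exponential factors from the weights gives
$$\int_\Omega\lambda_*^{|\omega|}d\omega\ge\frac{e^{(s_*+\beta_*)T}}{CT}=\frac{e^{2c(\rho)T}}{CT}.$$

If $\rho=1$, then $h=\beta_*=0$. Take $\ell=1$, omit the second condition in (9), and apply Lemma 3.4 to $X$ alone. The envelope is $1$-Lipschitz and satisfies $|\psi_\omega(t)|\le1/4+|t-t_1|\le T$, so it lies in $\mathcal B_1$. ∎

### A.4 Proof of Theorem 5.4 for $\mathcal B_\rho$

Rescale so that $L=V=\tau=T$, and write $c=c(\rho)$.

**Lower bound.** Take $h=h_*$. By Lemma 5.1, $\psi_\omega^\flat\in\mathcal B_\rho$ for all $\omega\in\Omega$. Let $g$ belong to a cover from above. We may truncate it to $[-T,T]$.

If $g$ serves $\psi_\omega^\flat$, then $y_i\le\psi^\flat_\omega(t_i)\le g(t_i)$ for all $i$. The density (4) at $\omega$, with $\lambda=\lambda_*$, is then at least $\lambda_*^{|\omega|}e^{-\lambda_*T}$. Since (4) has mass one,
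$$\int_{\{\omega\in\Omega:\ g\text{ serves }\psi^\flat_\omega\}}\lambda_*^{|\omega|}\,d\omega\le e^{cT}.\tag{10}$$
By Lemma 5.3(b), the cover has at least $e^{cT}/(CT)$ members.

**Upper bound, step 1: choice of $h$.** We choose $h\in[1/T,1-2/T]$ so that the solution $s(\lambda)$ in Lemma 5.3(a) satisfies
$$s(\lambda)-(1-h)\lambda\le c+O(1/T)\qquad\text{for all }\lambda>0.\tag{11}$$

- If $\rho=0$, take $h=1-2/T$. Then $s=\gamma/h$.
- If $\rho=1$, take $h=1/T$. Then $s\le\sqrt{2\lambda}$, so the left side is at most $1/(2(1-h))$.
- If $0<\rho<1$, take $h=h_*\in(0,1)$.

In the last case, $1/\phi$ is positive, increasing and convex on $[0,\gamma)$, because $2\phi'^2>\phi\phi''$. Hence $\lambda(s)=\rho s^2/\phi(sh)$ is convex. Moreover,
$$\lambda'(s_*)=\frac{\lambda_*}{s_*}\Big(2+\frac\xi w\Big)=\frac1{1-h_*}.$$
So $s-(1-h)\lambda(s)$ is largest at $s_*$, where it equals $s_*+\beta_*-\lambda_*=c$.

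**Step 2: a fractional cover.** Let $U$ be the set of numbers $T^{-3}(1+T^{-4})^j$, $j\ge0$, not exceeding $T^3$. Define
$$W=\sum_{u\in U}e^{-(1-h)T/u}\,W_{1/u}.$$
By Lemma 5.3(a) and (11), $W$ has mass at most $T^Ce^{cT}$. For $z\in\mathcal B_\rho$, let $S_z$ be the set of frames with $\psi_\omega\le z$ and $\int(z-\psi_\omega)\le T$. We show that
$$W(S_z)\ge1/(2e).\tag{12}$$

Take a unit Poisson process $\{(t_i,e_i)\}$ on $[0,T]\times[0,\infty)$. For each $u>0$, the points $(t_i,z^\flat(t_i)-ue_i)$ form a Poisson process of intensity $1/u$ below $z^\flat$. Its envelope $\psi_u$ lies below $z$ by (3). Put $D(u)=\int(z-\psi_u)$.

At each time, $z-\psi_u$ is an infimum of affine functions of $u$ with nonnegative coefficients. Hence
$$D(u)\le D(\kappa u)\le\kappa D(u)\qquad(\kappa\ge1).\tag{13}$$

With probability at least $1/2$, every $e_i$ exceeds $T^{-2}$, and every time is within $1/T$ of some $t_i$ with $e_i\le T^2$. On this event, $D(u)\ge u/T$ and
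$$\psi_u(t)\ge\inf_{|t'-t|\le h+1/T}z(t')-uT^2 .$$
Lemma 5.1, with radius $h+1/T$, gives $D(u)\le T-1+uT^3$. Thus $D(T^{-3})\le T$, while $D(u)>T$ for $u>T^2$.

By (13), the largest $u\in U$ with $D(u)\le T$ satisfies
$$T-u\le T-T^{-3}\le D(u)\le T.\tag{14}$$
Its frame lies in $S_z$ and has heights in $[-T^5,T^5]$.

Now fix $u$ and put $\lambda=1/u$. Lemma 5.1 gives
$$\int(z^\flat-\psi_\omega^\flat)\ge\int(z-\psi_\omega)-hT+h\operatorname{Var}\psi_\omega .$$
On frames satisfying (14) and the height bound, the law (4) is therefore at most $e\cdot e^{-(1-h)T/u}W_{1/u}$. A union bound over $u\in U$ gives $1/2\le eW(S_z)$, which is (12).

**Step 3: a finite cover.** There is a set $\mathcal N\subset\mathcal B_\rho$ with $\log|\mathcal N|\le T^C$ such that each $z\in\mathcal B_\rho$ has some $z'\in\mathcal N$ with
$$z'-1/T\le z,\qquad\int(z-z')\le2 .$$
For $\rho>0$, take a $1/T$-net of the class in the uniform norm. For $\rho=0$, first replace $z$ by its infimum on each of $\lceil T^2\rceil$ equal disjoint intervals. The result stays in the class and loses area at most $1$. Then take a uniform $1/T$-net of these step functions.

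Let $|W|$ be the mass of $W$, and draw $\lceil2e|W|(1+\log|\mathcal N|)\rceil$ independent frames from $W/|W|$. By (12), with positive probability every $S_{z'}$, $z'\in\mathcal N$, contains one of them. The functions $\psi_\omega-1/T$ then form a lower cover of radius $T+3$ and size at most $T^Ce^{cT}$. Since $T^2/(T+3)\ge T-3$, rescaling gives the stated bound. ∎

### A.5 Proof of Theorem 5.4 for $\mathcal I$

Again let $L=V=\tau=T$. A *chain* is a possibly empty finite subset of $(0,T)^2$ that increases in both coordinates. Its staircase is
$$\psi_\omega(t)=\max\big(\{0\}\cup\{y_i:t_i\le t\}\big).$$
For measurable $0\le g\le T$, the left-to-right records of positive height in a Poisson process below $g$ form a chain. By Lemma 3.3, its law is
$$\lambda^{|\omega|}\,\mathbf 1\{y_i\le g(t_i)\text{ for all }i\}\,e^{-\lambda\int(g-\psi_\omega)_+}\,d\omega .\tag{15}$$
Chains with $k$ points have volume $T^{2k}/(k!)^2$, so
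$$\int\lambda^{|\omega|}d\omega=\sum_{k\ge0}\frac{(\lambda T^2)^k}{(k!)^2}\le e^{2T\sqrt\lambda}.\tag{16}$$

For the lower bound, take $\lambda=1$. By Stirling's formula, chains with $\lceil T\rceil$ points have volume at least $e^{2T}/(CT)$. By (15), one upper approximant serves a volume of at most $e^T$.

For the upper bound, repeat steps 2 and 3 of A.4 with staircases, $h=0$, $z^\flat=z$ and $W_\lambda=\lambda^{|\omega|}d\omega$. Since $2\sqrt\lambda-\lambda\le1$, the mass of $W$ is at most $T^Ce^T$. The zero function serves every $z$ with $\int z\le T$, so add it to the cover and assume $\int z>T$.

On the event used in step 2, $\psi_u(t)\ge z(t-2/T)-uT^2$, where $z=0$ at negative times. Hence $D(T^{-3})\le3$. For $u\ge T^3$ we have $\psi_u=0$, so $D(u)>T$. Thus (14) holds for some $u\in U$, and (15) gives (12). Step 3 is the same as for $\rho=0$. ∎

### A.6 Proof of Theorem 5.6

For $\mathcal I$, the likelihood is maximized by the staircase of the records. Equations (15) and (16), with $g$ equal to the upper bound of the range, give the exact formula. Stirling's formula gives its asymptotics.

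For $\mathcal B_\rho$, rescale so that $L=V=T$ and the intensity is $\lambda_*=c$. The original value of $nLV$ is then $cT^2$, and we must show that the regret is $2cT+O(\log T)$. Take $h=h_*$, and let $\omega$ be the frame of the data. By Lemma 5.2 with $g=T$, every measurable $F\ge0$ satisfies
$$\mathbb E_V\Big[e^{\lambda_*\int(T-\psi_\omega^\flat)}F(\omega)\Big]=\int F(\omega)\lambda_*^{|\omega|}d\omega .\tag{17}$$

If $\omega\in\Omega$, then $\psi_\omega^\flat$ belongs to $\mathcal B_\rho$ and lies on or above all the data. By (17) and Lemma 5.3(b), $\mathbb E_V\sup_zp_z\ge e^{2cT}/(CT)$.

Conversely, suppose $z\in\mathcal B_\rho$ lies on or above all the data. The speed limit gives $\psi_\omega(t)\le\sup_{|t'-t|\le h}z(t')$. Applying Lemma 5.1 to $-z$ and to $\psi_\omega$, we obtain
$$\int z\ge\int\psi_\omega-hT=\int\psi_\omega^\flat+h\operatorname{Var}\psi_\omega-hT .$$
By (17) and Lemma 5.3(a), frames with heights at least $-T^5$ contribute at most $T^Ce^{(s_*+\beta_*)T}=T^Ce^{2cT}$ to $\mathbb E_V\sup_zp_z$.

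For the remaining frames, split $[0,T]$ into intervals of length between $\ell/2$ and $\ell$, with $\ell$ as in A.3. One of these intervals must carry no point above $-T^4$. This has probability at most $CTe^{-T^4/C}$. Since $p_z\le e^{2cT^2}$, these frames contribute $O(1)$. ∎

### A.7 Proofs of the corollaries

**Corollary 5.5.** Since $|\tanh|\le1$, we have $\mathcal Z\subset\mathcal B_\rho^d$ with $\rho=V/L$. Conversely, extend a member of $\mathcal B_\rho^d$ by its endpoint values, mollify it, and multiply it by $1-\varepsilon$. The result $z$ solves (1) with $A_m=0$ and $b_m=\operatorname{artanh}\dot z$. So $\mathcal Z$ is uniformly dense in $\mathcal B_\rho^d$. The set served by one approximant is uniformly closed, so the two classes have the same covering number.

Rescale so that $L=V=\tau/d=T$. Products of scalar covers give the upper bound. For the lower bound, use the product of $d$ copies of (4). As in (10), one approximant serves mass at most $e^{cdT}$, while $\Omega^d$ has mass at least $e^{2cdT}/(CT)^d$. ∎

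**Corollary 5.8.** Let $Q:[0,1]\to[0,L]$ be the quantile function of $P$, and let $\zeta$ be uniform on $[0,1]$. Then $z\circ Q$ lies in the corresponding class with $L=1$. If $\psi$ serves $z\circ Q$, the function $t\mapsto\mathbb E[\psi(\zeta)\mid Q(\zeta)=t]$ is within $\tau$ of $z$ in $L_1(P)$. This gives the first two bounds.

The completed graph of a monotone function lies in a monotone path of $2k-1$ closed cells of a $k\times k$ grid. There are at most $4^k$ such paths, each of area at most $2LV/k$. Taking $k=\lceil2LV/\tau\rceil$ gives the upper bound for brackets.

For the lower bound, rescale so that $L=V=T$ and $\tau=2T$. Consider chains with $k=\lceil T\rceil$ points such that
$$t_1y_1+(T-t_k)(T-y_k)\le4 .$$
The left side has mean at most $2$ for a uniform chain, so these chains have volume at least $e^{2T}/(CT)$. A staircase in a bracket is within area $T$ of one of its two sides. By (15), the upper side accounts for volume at most $e^T$.

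We may take the lower side to be nondecreasing, with values in $[0,T]$. For almost every chain it is continuous at all the $t_i$, so it lies on or below the opposite corners $(t_{i+1},y_i)$, $i<k$. The largest member of $\mathcal I$ passing through those corners exceeds $\psi_\omega$ in area by at most $4$. Formula (15), reflected through the centre of the square, bounds the volume of these corners by $e^{T+4}$. The remaining coordinates $t_1,y_k$ contribute a factor at most $T^2$.

Each bracket thus contains volume at most $CT^2e^T$, so at least $e^T/(CT^3)$ brackets are needed. Since $T=2LV/\tau$, the claim follows. ∎

## References

1. M. Verma and M. Kumar. Generalization bound for a general class of neural ordinary differential equations. arXiv:2508.18920, 2025.
2. R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
3. C. De Lellis and F. Golse. A quantitative compactness estimate for scalar conservation laws. *Comm. Pure Appl. Math.* 58, 2005.
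4. P. Dutta and K. T. Nguyen. Covering numbers for bounded variation functions. arXiv:1805.09883, 2018.
5. P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. arXiv:2305.06648, 2023.
6. J. Hanson and M. Raginsky. Rademacher complexity of neural ODEs via Chen–Fliess series. arXiv:2401.16655, 2024.
7. J. Huang, M. Sun and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.
8. M. S. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.
9. A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
10. P. Bartlett, S. Kulkarni and S. Posner. Covering numbers for real-valued function classes. *IEEE Trans. Inform. Theory* 43, 1997.
11. A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
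12. H. Luschgy and G. Pagès. Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. *J. Funct. Anal.* 212, 2004.
13. M. Reiß and J. Schmidt-Hieber. Posterior contraction rates for support boundary recovery. *Stochastic Process. Appl.* 130, 2020.
14. M. Reiß and L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23, 2017.
15. S. Verdú. The exponential distribution in information theory. *Probl. Inf. Transm.* 32, 1996.
16. V. Lifschitz and B. Pittel. The number of increasing subsequences of the random permutation. *J. Combin. Theory Ser. A* 31, 1981.
17. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
18. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
19. C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 1965.
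20. Yu. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23, 1987.
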